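\documentclass[11pt,reqno]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{algorithm,algorithmic}
\usepackage{amsmath,amsthm,amssymb,hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\renewcommand{\a}{\mathbf{a}}
\newcommand{\e}{\mathbf{e}}
\renewcommand{\v}{\mathbf{v}}
\newcommand{\w}{\mathbf{w}}
\renewcommand{\r}{\mathbf{r}}
\newcommand{\A}{\mathbf{A}}
\newcommand{\I}{\mathbf{I}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\0}{\mathbf{0}}
\newcommand{\T}{\mathsf{T}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\cov}{cov}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\rad}{rad}
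\DeclareMathOperator*{\argmin}{arg\,min}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\begin{document}

\title[Three measurements per changepoint]{Three measurements per changepoint: resolution-free recovery of piecewise-constant signals}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Existing polynomial-time guarantees for stably recovering a signal of length $p$ with $s$ changepoints ask for order $s\log(p/s)$ Gaussian measurements or more. We show that the logarithm is unnecessary for most signals, and we find the sharp constant that replaces it. A proximal method, whose penalty charges each changepoint by the log-ratio of the two adjacent segment lengths, recovers a signal in polynomial time from a number of Gaussian measurements proportional to its penalty. This number is $O(s)$ for separated or randomly placed changepoints, whatever the value of $p$, and we prove a lower bound of the same order for essentially every profile of segment lengths. For separated changepoints, the number of Gaussian measurements needed for stable recovery at all resolutions is exactly $3s+2$. With a block design, $(3+\eps)s$ measurements suffice in polynomial time, while no normalized design succeeds with $3s$. In two dimensions, a phantom made of ellipses and placed in random position is recovered exactly, in polynomial time, from a number of Gaussian measurements that does not depend on the number of pixels.
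\end{abstract}

\maketitle

\section{Introduction}

Let $\x_*\in\R^p$ be a piecewise-constant signal with $s$ changepoints, and suppose that we observe
\begin{equation}\label{eq:model}
\y=\A\x_*+\e\in\R^n,\qquad \|\e\|_2\leq\sigma.
\end{equation}
We ask how large $n$ must be for an estimate $\hat\x$ to satisfy
\begin{equation}\label{eq:stable}
\|\hat\x-\x_*\|_2\leq M\sigma,
\end{equation}
with a constant $M$ that depends on neither the resolution $p$ nor the noise level $\sigma$. Our main example is the \emph{Gaussian design}, where $\A$ has i.i.d.\ $\mathcal N(0,1/n)$ entries. More generally, we call a random design \emph{normalized} if $\E\|\A\v\|_2^2\leq\|\v\|_2^2$ for all $\v$.

Piecewise-constant signals were among the first examples in compressed sensing \cite{CRT}. Under a Gaussian design, total-variation (TV) minimization needs about $\sqrt{sp}$ measurements in the worst case \cite{CX}. Genzel, M\"arz and Seidel \cite{GMS} reduced this to $\Delta^{-1}s\log^2p$ for a fixed signal that is \emph{$\Delta$-separated}, meaning that each segment has length at least $\Delta p/(s+1)$. Non-convex methods do better. A greedy method achieves $s\log p$ \cite{GEB}, and the ITALE algorithm of Xu and Fan \cite{XF}, which penalizes the gradient sparsity $\|\nabla\x\|_0$, achieves (\ref{eq:stable}) from
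\begin{equation}\label{eq:old}
n\gtrsim s\log(2p/s)
\end{equation}
measurements, with an analogous bound on every graph (see also \cite{XFN}). Tree-structured wavelet recovery \cite{BCDH} leads to the same order, because the Haar tree of the signal typically has that many nodes.

The rate (\ref{eq:old}) is optimal in the worst case, since a sparse vector is also gradient-sparse. However, the signals that motivate the problem are usually discretizations of a fixed function or image. For such signals all of the above bounds diverge as the grid is refined, although the object being measured stays the same. The simulations of \cite{XF} include both types of signal, a train of spikes and a square wave, and the bound (\ref{eq:old}) does not distinguish them.

We show that they have different sample complexities. For a set $S$ of $s$ changepoints with segment lengths $\ell_1,\ldots,\ell_{s+1}$, define
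\begin{equation}\label{eq:L}
\cL(S)=1+\sum_{j=1}^s\log_2\frac{\ell_j+\ell_{j+1}}{\min(\ell_j,\ell_{j+1})}.
\end{equation}
This depends only on ratios of lengths. It equals $s+1$ for equal segments, and it has order $s\log(p/s)$ for evenly spread spikes of unit width. Our results are as follows.
\begin{enumerate}
\item A polynomial-time algorithm achieves (\ref{eq:stable}) from $n\gtrsim\cL(S)$ Gaussian measurements, for arbitrary jump sizes. In particular, $O(s\log(2/\Delta))$ measurements suffice for a $\Delta$-separated signal, and $O(s)$ suffice for all but an exponentially small fraction of the sets $S$. The order $\cL(S)$ is necessary for every profile of lengths whose two end segments are not extremely short (Theorem \ref{thm:line}).
\item For separated changepoints, $3s+2$ Gaussian measurements give (\ref{eq:stable}) at all resolutions and noise levels, and $3s+1$ do not. No normalized design succeeds with $3s$ (Theorem \ref{thm:threshold}).
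\item The constant $3$ is attained in polynomial time, by a block design with $(3+\eps)s$ rows (Theorem \ref{thm:block}).
\item An image such as the Shepp--Logan phantom, in random position, is recovered exactly and in polynomial time from a number of Gaussian measurements independent of the number of pixels (Theorem \ref{thm:phantom}).
\end{enumerate}

The signal has $2s+1$ parameters, so the constant $3$ needs an explanation. Changing a level by $h$ moves the signal by a distance proportional to $h$, whereas shifting a changepoint by $h$ moves it by a distance proportional to $\sqrt h$. Each location therefore contributes two dimensions, and the model has metric dimension $(s+1)+2s$. The partial sums of the columns of a Gaussian design form a random walk, and the transition between $3s+1$ and $3s+2$ is the transition from recurrence to transience.

Our iteration is that of \cite{XF}, including its geometric decay of the penalty parameter, with $\|\nabla\x\|_0$ replaced by (\ref{eq:L}). We note several other connections and differences:
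\begin{itemize}
\item The cut-restricted isometry property of \cite{XF} holds for all gradient-sparse vectors at once, and its guarantees are uniform. Ours hold for a fixed signal and a random design, as in \cite{GMS}. We use an isometry property only around that signal, one scale at a time.
\item The square-root geometry of moving edges is well known, and motivated the multiscale methods of \cite{WDCB}. Length-dependent changepoint penalties appear in \cite{VFLR}, where each length is compared with $p$. Comparing it with its neighbors is what makes (\ref{eq:L}) of order $s$ for typical signals.
\item Random projections of sets of low metric dimension were studied in \cite{HK,IN,BGS}, and projected gradient descent on general sets in \cite{ORS,GD}. Section \ref{sec:theory} adapts these ideas to a penalized iteration.
\item Algebraic methods determine step functions, and certain images, from a resolution-independent number of low Fourier coefficients \cite{VMB,OJ}. They do not give (\ref{eq:stable}): shifting a unit jump by one site changes each such coefficient by only $p^{-1/2}$.
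\item For signals with i.i.d.\ coordinates, the information dimension is the threshold for stable recovery \cite{WV}, and it is attained efficiently by structured designs \cite{DJM}. There the ratio $s/p$ is fixed, discrete locations contribute nothing to the dimension, and the stability constant may depend on $p/s$.
\end{itemize}

\section{Model and algorithm}\label{sec:model}

We write $B(\z,r)$ for a closed Euclidean ball, and $\cov(X,\rho)$ for the least number of balls of radius $\rho$ that cover $X$. The letters $C,c$ denote positive constants, which are absolute unless stated otherwise and may change from line to line. Running times count arithmetic operations.

Our algorithm applies to any penalty whose sublevel sets have metric dimension proportional to the level.

\begin{definition}\label{def:doubling}
Let $\kappa\geq1$. A lower semicontinuous penalty $\cP:\R^p\to[1,\infty]$ is {\bf $\kappa$-doubling} if, for all $m\geq1$, $\z\in\R^p$ and $0<\rho\leq r$,
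\[\cov\big(\{\cP\leq m\}\cap B(\z,r),\rho\big)\leq(2r/\rho)^{\kappa m}.\]
\end{definition}

The penalty $1+\|\nabla\x\|_0$ has this property only with $\kappa\gtrsim\log p$, because a spike can be placed at any of $p$ sites.

\begin{algorithm}[t]
\caption{Proximal descent with a doubling penalty}\label{alg:main}
\begin{algorithmic}[1]
\REQUIRE{$\y$, $\A$, penalty $\cP$, starting point $\x_0$, parameters $m\geq1$ and $R\geq\sigma>0$.}
\STATE{$\lambda_0\gets16R^2/m$}
\FOR{$k=0,1,2,\ldots$ as long as $\lambda_km\geq16\sigma^2$}
\STATE{$\a_{k+1}\gets\x_k-\A^\T(\A\x_k-\y)$}
\STATE{$\x_{k+1}\gets\argmin_{\z}\frac12\|\z-\a_{k+1}\|_2^2+\lambda_k\cP(\z)$}
\STATE{$\lambda_{k+1}\gets\lambda_k/2$}
\ENDFOR
\ENSURE{The last iterate $\hat\x$.}
\end{algorithmic}
\end{algorithm}

The method is given in Algorithm \ref{alg:main}. Here $R$ bounds the initial error and $m$ bounds the penalty of the signal. We will take $m$ to be a small constant times $n/\kappa$, so the complexity of the signal need not be known. There are at most $1+2\log_2(R/\sigma)$ iterations.

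On the line graph, we identify $\x\in\R^p$ with the step function on $(0,p]$ that equals $x_i$ on $(i-1,i]$. This is an isometry into $L^2$. For $S=\{t_1<\cdots<t_s\}\subseteq\{1,\ldots,p-1\}$, set
\[t_0=0,\quad t_{s+1}=p,\quad \ell_j=t_j-t_{j-1},\quad
\beta_j=\frac{\ell_j+\ell_{j+1}}{\min(\ell_j,\ell_{j+1})},\quad \bar s=s+1,\quad \bar\ell=p/\bar s.\]
Let $V_S$ be the space of signals that are constant on each segment $(t_{j-1},t_j]$. Our penalty is
\[\cL(\x)=\min\{\cL(S):\x\in V_S\},\qquad \cL(S)=1+\sum_{j=1}^s\log_2\beta_j\geq\bar s.\]
With this penalty, line 4 minimizes $\frac12\operatorname{dist}(\a_{k+1},V_S)^2+\lambda_k\cL(S)$ over $S$. This is a sum of terms that each involve at most three consecutive changepoints, so dynamic programming finds the exact minimizer in $O(p^3)$ operations.

\section{Recovery guarantees}\label{sec:theory}

This section treats a general $\kappa$-doubling penalty. We apply the results to signals and images in Section \ref{sec:examples}.

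\subsection{Local isometry condition}
Fix $\x\in\R^p$ and $m\geq1$. We measure the size of a competitor $\z$ at scale $\lambda>0$ by
\[h_\lambda(\z)=1+\frac{\|\z-\x\|_2^2}{2\lambda m}+\frac{\cP(\z)}{m}.\]
Since $(1+u)^2\geq4u$, we have
\begin{equation}\label{eq:hnorm}
\|\z-\x\|_2^2\leq\tfrac12\lambda m\,h_\lambda(\z)^2.
\end{equation}

\begin{definition}\label{def:local}
The matrix $\A$ is a {\bf local isometry} at $\x$ and scale $\lambda$ if, for all $\z,\z'$ of finite penalty,
\[\big|(\z-\x)^\T(\I-\A^\T\A)(\z'-\x)\big|\leq\tfrac1{32}\,\lambda m\,h_\lambda(\z)\,h_\lambda(\z').\]
\end{definition}

This allows an additive error of order $\lambda m$, so it does not require $\A$ to preserve features that are finer than the current scale. The next two results are proved in Appendix \ref{app:general}.

\begin{proposition}\label{prop:local}
Let $\cP$ be $\kappa$-doubling and let $\A$ be Gaussian with $n\geq C\kappa m$. For each fixed $\x$ and $\lambda$, the matrix $\A$ is a local isometry at $\x$ and scale $\lambda$ with probability at least $1-2e^{-cn}$.
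\end{proposition}

The second result applies as soon as $n$ exceeds the dimension of the model by one. It bounds the chance that a distant signal has nearly the same measurements as $\x$.

\begin{lemma}\label{lem:collision}
Let $H\geq d\geq1$, and suppose that $\cov(\cM\cap B(\z,r),\rho)\leq e^H(r/\rho)^d$ for all $\z$ and $0<\rho\leq r$. Let $\A$ be Gaussian with $n\geq d+1$. Then for all $\x\in\R^p$, $\sigma>0$ and $M\geq1$,
\[\P\Big[\text{some }\z\in\cM\text{ has }\|\z-\x\|_2>M\sigma\text{ and }\|\A(\z-\x)\|_2\leq2\sigma\Big]\leq e^{C(H+n)}M^{-(n-d)}.\]
\end{lemma}

\subsection{Recovery error bounds}
In the following statements $\x_*$ is arbitrary, and $\x$ is any approximation of it with small penalty. One may take $\x=\x_*$ if $\cP(\x_*)\leq m$.

\begin{theorem}\label{thm:descent}
Let $\cP$ be $\kappa$-doubling. Fix $\x_*,\x,\x_0\in\R^p$ and $R\geq\sigma>0$ with $\cP(\x)\leq m$, $\cP(\x_0)\leq m$ and $\|\x_0-\x_*\|_2\leq R$. Let $\A$ be Gaussian with $n\geq C\kappa m$. With probability at least $1-C\log(2R/\sigma)e^{-cn}$, the following holds for every $\e$ such that
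\begin{equation}\label{eq:noise}
\|\e\|_2+2\|\x-\x_*\|_2\leq\sigma.
\end{equation}
The output of Algorithm \ref{alg:main} satisfies $\|\hat\x-\x_*\|_2\leq15\sigma$ and $\cP(\hat\x)\leq3m$.
\end{theorem}

\begin{proof}
With the stated probability, $\A$ is a local isometry at $\x$ at every scale $\lambda_k$ used by the algorithm, and $\|\A(\x_*-\x)\|_2\leq2\|\x_*-\x\|_2$. On this event $\y=\A\x+\tilde\e$, where $\|\tilde\e\|_2\leq\sigma\leq\sqrt{\lambda_km}/4$ in each iteration.

We show by induction that $h_{\lambda_k}(\x_k)\leq8$. This holds for $k=0$ because $\|\x_0-\x\|_2\leq2R$. Suppose that it holds for $k$. Write $h=h_{\lambda_k}$ and $\r_k=\x_k-\x$, so that
\[\a_{k+1}=\x+\w,\qquad \w=(\I-\A^\T\A)\r_k+\A^\T\tilde\e.\]
Comparing $\x_{k+1}$ with $\x$ in line 4 gives
\[\tfrac12\|\r_{k+1}\|_2^2+\lambda_k\cP(\x_{k+1})\leq\lambda_km+\r_{k+1}^\T\w.\]
By (\ref{eq:hnorm}) and Definition \ref{def:local}, $\|\A\r_{k+1}\|_2\leq\sqrt{\lambda_km}\,h(\x_{k+1})$. We divide the previous display by $\lambda_km$, add $1$, and use Definition \ref{def:local} again to obtain
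\[h(\x_{k+1})\leq2+\frac{h(\x_k)}{32}\,h(\x_{k+1})+\frac{\|\tilde\e\|_2}{\sqrt{\lambda_km}}\,h(\x_{k+1})\leq2+\frac12h(\x_{k+1}).\]
Thus $h(\x_{k+1})\leq4$. Since $h_{\lambda/2}\leq2h_\lambda$, the induction is complete.

In the last iteration $\lambda_km<32\sigma^2$. Then $h(\hat\x)\leq4$ gives $\cP(\hat\x)\leq3m$ and $\|\hat\x-\x\|_2^2\leq6\lambda_km\leq(14\sigma)^2$. Finally, $\|\x-\x_*\|_2\leq\sigma/2$.
\end{proof}

Theorem \ref{thm:descent} is informative when $n\gtrsim\log\log(R/\sigma)$. For exact recovery of a bounded integer-valued signal this would leave a term $\log\log p$. The next result removes it, by keeping a short list of candidates at each scale. Its proof is in Appendix \ref{app:general}.

\begin{theorem}\label{thm:list}
Under the assumptions of Theorem \ref{thm:descent}, there is a randomized algorithm with the same inputs which, with probability at least $1-Ce^{-cn}$, achieves
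\[\|\hat\x-\x_*\|_2\leq C\sigma\]
for every $\e$ satisfying (\ref{eq:noise}). Its number of proximal steps and its remaining running time are polynomial in $n$, $p$ and $\log(2R/\sigma)$.
\end{theorem}

\section{Changepoint signals and phantom images}\label{sec:examples}

\subsection{1-D changepoint signals}
The following covering bound is the basis of all our upper bounds on the line. It does not involve $p$, and its exponent will determine the threshold. Let $\cM_{s,m}$ be the union of the spaces $V_S$ with $|S|\leq s$ and $\cL(S)\leq m$.

\begin{proposition}\label{prop:cover}
For all $\z\in\R^p$ and $0<\rho\leq r$,
\[\cov\big(\cM_{s,m}\cap B(\z,r),\rho\big)\leq e^{Cm}(r/\rho)^{3s+1}.\]
In particular, $\cL$ is $\kappa$-doubling for an absolute constant $\kappa$.
\end{proposition}

\begin{proof}
We first sort the sets $S$ with $\cL(S)\leq m$ into classes. Put
\[q_j=\lfloor\log_2\ell_j\rfloor,\qquad w_j=2^{\min(q_j,q_{j+1})-3},\qquad c_j=w_j\lfloor t_j/w_j\rfloor.\]
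Two sets belong to the same class if they have the same size and the same sequences $(q_j)$ and $(c_j)$.

To count the classes, let $b_j=\lceil\log_2\beta_j\rceil$. These are positive integers with sum at most $2m$, so there are at most $2^{2m}$ sequences $(b_j)$. Since $|q_{j+1}-q_j|\leq b_j$, there are then at most $\prod_j(2b_j+1)\leq3^{2m}$ choices for the differences $q_{j+1}-q_j$. The differences determine the $q_j$, because $\sum_j2^{q_j}\leq p<2\sum_j2^{q_j}$. Given also $c_{j-1}$, or given $t_0=0$ when $j=1$, the point $t_j$ lies in a known interval of length $2^{q_j+1}$. This leaves at most $16\cdot2^{b_j}+2\leq36^{b_j}$ choices for $c_j$. Hence there are at most $e^{Cm}$ classes.

Fix a class, with $s'\leq\min(s,m-1)$ changepoints. Write $\x(a,t)$ for the signal with levels $a\in\R^{s'+1}$ and changepoints $t$ from this class. The windows $[c_j,c_j+w_j)$, which contain the $t_j$, are disjoint. The gaps left between them in $(0,p]$ have lengths at least $\frac342^{q_j}$, and the $j$th gap lies in the $j$th segment of every member of the class. Define a norm and a seminorm by
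\[|a|^2=\sum_j2^{q_j}a_j^2,\qquad |t|_a=\sum_j(a_{j+1}-a_j)^2|t_j|.\]
Then
\begin{align}
\|\x(a,t)-\x(a',t')\|_2^2&\geq\tfrac34|a-a'|^2,\label{eq:m1}\\
\|\x(a,t)-\x(a',t)\|_2^2&\leq2|a-a'|^2,\label{eq:m2}\\
\|\x(a,t)-\x(a,t')\|_2^2&=|t-t'|_a.\label{eq:m3}
\end{align}

Consider the signals of this class that lie in $B(\z,r)$. By (\ref{eq:m1}), their level vectors form a set of diameter at most $3r$ in $|\cdot|$. By the volume bound, this set has a $\rho/4$-net of size at most $(Cr/\rho)^{s'+1}$. Replacing $a$ by its net point $\tilde a$ moves the signal by at most $\rho/2$, by (\ref{eq:m2}). For a fixed $\tilde a$, the modified signals are within $3r$ of each other. By (\ref{eq:m3}), their vectors $t$ form a set of diameter at most $9r^2$ in $|\cdot|_{\tilde a}$, and this set contains a $\rho^2/4$-net of size at most $(Cr^2/\rho^2)^{s'}$. Together these give a $\rho$-net of size $(Cr/\rho)^{3s'+1}$. Summing over the classes proves the bound. The last assertion follows because $\cL(S)\leq m$ implies $3|S|+1\leq3m$.
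\end{proof}

Next we bound $\cL(S)$ for the usual classes of signals.

\begin{proposition}\label{prop:size}
If $S$ is $\Delta$-separated, then $\cL(S)\leq2\bar s\log_2(2/\Delta)$. In particular, $\cL(S)\leq2\bar s\log_2(2p/\bar s)$ for every $S$. If $S$ is uniformly random among sets of size $s$, then $\cL(S)\leq10\bar s$ with probability at least $1-2^{-\bar s}$.
\end{proposition}

\begin{proof}
By Jensen's inequality, $\sum_j\log_2((\ell_j+\ell_{j+1})/\bar\ell)\leq2s$. Therefore
\[\cL(S)\leq2\bar s+2Y,\qquad Y=\sum_{j=1}^{s+1}\log_2\max(1,\bar\ell/\ell_j),\]
which gives the first two claims. For random $S$ and $J\subseteq\{1,\ldots,s+1\}$ with $|J|\leq s$, any given values of $(\ell_j)_{j\in J}$ have probability at most
$\binom{p-1-|J|}{s-|J|}/\binom{p-1}{s}\leq\bar\ell^{-|J|}$. Also, the lengths cannot all be smaller than $\bar\ell$. Hence $\P[\ell_j\leq u_j\bar\ell\text{ for all }j]\leq\prod_j\min(u_j,1)$ for all $u_j>0$. Integrating this bound gives $\E\,2^{Y/2}\leq(\int_0^1u^{-1/2}du)^{\bar s}=2^{\bar s}$, so $\P[Y>4\bar s]\leq2^{-\bar s}$.
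\end{proof}

To state a matching lower bound, let $\mathcal X(S)$ be the union of the spaces $V_{S'}$ over all $S'$ of size $s$ whose lengths satisfy $\ell_j/2\leq\ell_j'\leq\ell_j$ for $j\leq s$. An estimator for this class may use the lengths $\ell_j$.

\begin{theorem}\label{thm:line}
\emph{(a)} There is an algorithm with inputs $(\y,\A,R,\sigma)$, running in time polynomial in $n$, $p$ and $\log(2R/\sigma)$, with the following property. Fix $\x_*,\x\in\R^p$ and $R\geq\max(\|\x_*\|_2,\sigma)$, and let $\A$ be Gaussian with
\[n\geq C\cL(\x).\]
With probability at least $1-Ce^{-cn}$, we have $\|\hat\x-\x_*\|_2\leq C\sigma$ for every $\e$ satisfying (\ref{eq:noise}).

\emph{(b)} Let $s\geq1$, and let $S$ have $\ell_1,\ell_{s+1}\geq4^{-s}p$. Then $\cL(\x)\leq C\cL(S)$ on $\mathcal X(S)$. Let $\A$ be any normalized design, and let $\e$ be uniform on $B(\0,\sigma)$ and independent of $\A$. If some estimator achieves (\ref{eq:stable}) with $M\geq1$ and probability at least $1/2$ for each $\x_*\in\mathcal X(S)$, then
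\[n\geq c\,\cL(S)/\log(2M).\]
\end{theorem}

Part (a) is Theorem \ref{thm:list} with $\cP=\cL$, $\x_0=\0$ and $m=n/C$, combined with Proposition \ref{prop:cover}. Part (b) is proved in Appendix \ref{app:lower}.

If $\x_*\in(\delta\Z)^p$, as in the noiseless theorem of \cite{XF}, then taking $\sigma=c\delta$ and rounding recovers $\x_*$ exactly from $C\cL(\x_*)$ measurements. Part (a) also applies on any connected graph. Indeed, listing the vertices in depth-first order produces at most $2\|\nabla\x_*\|_0$ changepoints \cite{PSST}, so by Proposition \ref{prop:size} the required $n$ is never of larger order than in \cite{XF}.

We now determine the exact threshold. For the lower bound we use the following prior $\pi_{s,p}$. Each $t_j$ is uniform on the integers in $[(j-\frac14)\bar\ell,(j+\frac14)\bar\ell]$, the level on the $j$th segment is $\alpha_j/\sqrt p$ with $(-1)^j\alpha_j$ uniform on $[1,2]$, and all of these variables are independent. The resulting signals are $\frac12$-separated, belong to $\cM_{s,2s+1}$, and have norm between $1$ and $2$.

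\begin{theorem}\label{thm:threshold}
Let $s\geq1$ and $M\geq1$.

\emph{(a)} Let $\A$ be Gaussian with $n\geq3s+2$, and let $\hat\x$ minimize $\|\y-\A\z\|_2$ over $\z\in\cM_{s,m}$. For every $p$, $\sigma>0$ and $\x_*\in\cM_{s,m}$, the bound (\ref{eq:stable}) holds for all $\|\e\|_2\leq\sigma$ with probability at least
\[1-e^{C(m+n)}M^{-(n-3s-1)}.\]

\emph{(b)} Suppose that either $\A$ is normalized and $n\leq3s$, or $\A$ is Gaussian and $n=3s+1$. Let $\x_*\sim\pi_{s,p}$ and let $\e$ be uniform on $B(\0,\sigma)$, with $\A,\x_*,\e$ independent. For each $\delta>0$ there is $\sigma_0=\sigma_0(s,M,\delta)>0$ such that, if $\sigma\leq\sigma_0$ and $p\geq s/\sigma^2$, no estimator achieves (\ref{eq:stable}) with probability greater than $\delta$. If $n\leq(3-\eps)s$, then $\sigma_0$ can be chosen to depend only on $\eps,M,\delta$.
\end{theorem}

For part (a), note that $\|\A(\hat\x-\x_*)\|_2\leq2\sigma$, and apply Lemma \ref{lem:collision} with $d=3s+1$ and $H=Cm+d$, using Proposition \ref{prop:cover}. Part (b) is proved in Appendix \ref{app:lower}.

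Thus, for a fixed step function with $s$ jumps and any desired confidence, $3s+2$ measurements give a single stability constant that is valid on all fine grids and at every noise level. The least-squares estimate in (a) takes time $p^{O(s)}$. Our next result reaches the same leading constant in time polynomial in both $p$ and $s$. It uses concatenation, an idea from coding theory \cite{Forney}. Small groups of coordinates are decoded at the threshold, and Theorem \ref{thm:list} repairs the groups that fail.

\begin{theorem}\label{thm:block}
For all $\eps,\Delta\in(0,1)$ there are $s_0$ and $M$ such that the following holds. For every $p>s\geq s_0$ there is a normalized design with
\[n\leq(3+\eps)s,\]
and an algorithm running in time polynomial in $p$ and $\log(2R/\sigma)$, with degree depending only on $\eps,\Delta$. For every $\Delta$-separated $\x_*$ with $s$ changepoints, every $R\geq\max(\|\x_*\|_2,\sigma)$, and every $\e$ independent of the design with $\|\e\|_2\leq\sigma$, the algorithm achieves (\ref{eq:stable}) with probability at least $1-\eps$.
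\end{theorem}

The proof is in Appendix \ref{app:constructions}. By Theorem \ref{thm:threshold}(b), the constant $3$ cannot be lowered when $\Delta\leq\frac12$.

\subsection{2-D phantom images}\label{sec:2D}
Let $N$ be a power of $2$ and $p=N^2$, and identify each pixel with its center in $[0,1]^2$. Fix integers $l_0,b\geq1$. A \emph{pattern of order} $l\in\{0,\ldots,l_0\}$ is a function
\[g=c_0+\sum_{i=1}^lc_i\1\{P_i>0\},\]
where the $P_i$ are polynomials of degree at most $2$ and the $c_i$ are integers in $[-b,b]$. For a dyadic square $Q$, let $\cF_{Q,l}$ be the set of restrictions of these patterns to the pixels of $Q$. The sign patterns of a polynomial correspond to the faces of a hyperplane arrangement in $\R^6$, so $\cF_{Q,l}$ can be listed in time $(2pb)^{O(l_0)}$.

We charge each pattern by the local entropy of its family. For $g\in\cF_{Q,l}$ and $r\in2^\Z$, let $\nu_l(g,r)$ be the size of a maximal $r$-separated subset of $\cF_{Q,l}\cap B(g,4r)$, chosen greedily in a fixed order. It equals $1$ except for $O(\log(2pbl_0))$ values of $r$. Define
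\begin{equation}\label{eq:imagepenalty}
\cP_Q(g)=1+\min_{l:\,g\in\cF_{Q,l}}\ \max_{r\in2^\Z}\ \log\nu_l(g,r),\qquad
\cP(\x)=\min_{\mathcal Q}\sum_{Q\in\mathcal Q}\cP_Q(\x_Q).
\end{equation}
Here $\mathcal Q$ ranges over partitions into dyadic squares, and an empty minimum is infinite. As with wedgelets \cite{Donoho}, the proximal step is computed exactly by one pass up the quadtree, comparing the best pattern on each square with the sum of the optimal values on its four children.

A \emph{phantom} is a function $f=\sum_ic_i\1_{E_i}$, where the $E_i$ are distinct open ellipses, the $c_i$ are nonzero integers with $\sum_i|c_i|\leq b$, and no point lies on more than $l_0$ of the boundaries $\partial E_i$. The Shepp--Logan phantom has this form after its intensities are rescaled. To avoid arithmetic coincidences between the ellipses and the grid, we let the position of the phantom be random. The amount of randomness may be arbitrarily small.

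\begin{theorem}\label{thm:phantom}
Let $f$ be a phantom, and let $(G,u)$ have a bounded density with compact support in $\mathrm{GL}_2(\R)\times\R^2$. Let $\x_*$ take the value $f(Gv+u)$ at the pixel $v$. For each $\delta>0$ there is $n_0$, not depending on $N$, with the following property. If $\A$ is Gaussian with $n\geq n_0$ and independent of $(G,u)$, then with probability at least $1-\delta$, the algorithm of Theorem \ref{thm:list} with the penalty (\ref{eq:imagepenalty}), followed by rounding, returns exactly $\x_*$ for every $\|\e\|_2\leq c$. The running time is polynomial in $n,p,b$, with degree depending only on $l_0$.
\end{theorem}

The proof is in Appendix \ref{app:constructions}. A phantom has gradient sparsity of order $\sqrt p$, so the guarantee of \cite{XF}, which covers a much larger class of images, asks for order $\sqrt p\log p$ measurements. A union bound over all digitized phantoms with a given number of ellipses would still ask for order $\log p$.

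\section{Conclusion}
The number of random measurements needed for a changepoint signal is governed by the ratios of its consecutive segment lengths. The factor $\log(p/s)$ is needed for spikes, but not for separated or typical changepoints, and a change of penalty removes it from the iteration of \cite{XF}. For separated signals, the sharp cost is three measurements per changepoint.

Two questions remain. For the i.i.d.\ Gaussian design, our polynomial-time algorithm uses $Cs$ measurements with an unspecified constant, and we do not know whether $(3+\eps)s$ can be achieved efficiently as $s$ grows. For images, we have proved that the number of measurements is bounded, but we have not identified its exact value. We have made no attempt to optimize constants or running times.

\appendix

\section{Proofs for general penalties}\label{app:general}

For bounded $T\subset\R^p$, let $\rad(T)=\sup_{\v\in T}\|\v\|_2$ and $\gamma(T)=\E\sup_{\v\in T}|\mathbf g^\T\v|$, where $\mathbf g$ is a standard Gaussian vector. We use the matrix deviation inequality \cite{LMPV}: for Gaussian $\A$ and $t\geq0$, with probability at least $1-2e^{-t^2}$,
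\begin{equation}\label{eq:deviation}
\sup_{\v\in T}\big|\|\A\v\|_2-\|\v\|_2\big|\leq C\,\frac{\gamma(T)+t\rad(T)}{\sqrt n}.
\end{equation}
We also use the following case of Dudley's inequality. If $X\subseteq B(\z,r)$ and $\cov(X,\rho)\leq e^H(r/\rho)^d$ for all $\rho\leq r$, where $H\geq d\geq1$, then
\begin{equation}\label{eq:dudley}
\gamma(X-\z)\leq Cr\sqrt H.
\end{equation}

\begin{proof}[Proof of Proposition \ref{prop:local}]
Let
\[T=\Big\{\frac{\z-\x}{\sqrt{\lambda m}\,h_\lambda(\z)}:\cP(\z)<\infty\Big\}.\]
By (\ref{eq:hnorm}), $\rad(T)\leq1$. For $i\geq0$, let $T_i$ be the part of $T$ coming from $2^i\leq h_\lambda(\z)<2^{i+1}$. These $\z$ have $\cP(\z)\leq2^{i+1}m$ and $\|\z-\x\|_2^2\leq2^{i+2}\lambda m$. So $\rad(T_i)\leq2^{1-i/2}$, and (\ref{eq:dudley}) gives
\[\gamma(T_i)\leq\frac{C\sqrt{2^i\lambda m}\sqrt{2^i\kappa m}}{2^i\sqrt{\lambda m}}=C\sqrt{\kappa m}.\]
By the Gaussian Poincar\'e inequality, $\sup_{\v\in T_i}|\mathbf g^\T\v|$ has standard deviation at most $\rad(T_i)$. Hence
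\[\gamma(T)\leq\sup_i\gamma(T_i)+\sum_i\rad(T_i)\leq C\sqrt{\kappa m}.\]
Apply (\ref{eq:deviation}) to $(T+T)\cup(T-T)$ with $t=c\sqrt n$. With the stated probability, $|\|\A\v\|_2^2-\|\v\|_2^2|\leq1/16$ on this set. The result follows by polarization.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:collision}]
By translation and scaling we take $\x=\0$ and $\sigma=1$. We may assume $M\geq4$, since otherwise the bound is trivial. For $r=2^iM$ with $i\geq0$, split $\{\z\in\cM:r<\|\z\|_2\leq2r\}$ into at most $e^H(2r)^d$ sets of diameter at most $2$.

Fix one such set $T$ and a point $\v\in T$. Write each $\z\in T$ as $\alpha\v+\z^\perp$ with $\z^\perp$ orthogonal to $\v$. Then $\alpha\geq1-2/r\geq1/2$. The variable $Z=\sup_{\z\in T}\|\A\z^\perp\|_2$ is independent of $\A\v$. If $\|\A\z\|_2\leq2$ for some $\z\in T$, then $\|\A\v\|_2\leq2(2+Z)$. Since $\P[\|\A\v\|_2\leq t]\leq(\sqrt e\,t/r)^n$ for all $t>0$, this has probability at most $(C/r)^n\,\E(2+Z)^n$.

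The vectors $\z^\perp$ form an orthogonal projection of $T-\v$. This set has radius at most $2$, and by (\ref{eq:dudley}) it has $\gamma\leq C\sqrt H$. Integrating (\ref{eq:deviation}) gives
\[\E(2+Z)^n\leq C^n\big(1+\sqrt{H/n}\big)^n\leq e^{C(H+n)}.\]
The total probability is therefore at most $e^{C(H+n)}\sum_{i\geq0}(2^iM)^{d-n}$. As $n-d\geq1$, the sum is at most $2M^{d-n}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:list}]
Let $K=1+\lceil\log_2(R/\sigma)\rceil$. If $K\leq e^{c_0n}$ for a small enough constant $c_0$, the result follows from Theorem \ref{thm:descent}. So assume $K>e^{c_0n}$, in which case $e^{Cn}$ is polynomial in $K$. As before, with probability at least $1-e^{-cn}$ we have $\y=\A\x+\tilde\e$ with $\|\tilde\e\|_2\leq\sigma$. Put
\[r_k=2^{K-k}\sigma,\qquad \cM=\{\cP\leq3m\},\qquad \Lambda=C\big(1+\sqrt{(\log K)/n}\big).\]
Note that $\|\x_0-\x\|_2\leq r_0$, and that Lemma \ref{lem:collision} applies to $\cM$ with $H=d=3\kappa m\leq n/2$.

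\emph{The algorithm.} Draw an auxiliary Gaussian design $\A'$ with $n'=\lceil C\log K\rceil$ rows. We do not observe $\A'\x$, but we can enumerate its possible values. Start from the list $\mathcal Z_0=\{\x_0\}$. For $k<K$, form $\mathcal Z_{k+1}$ from $\mathcal Z_k$ in three steps.
\begin{enumerate}
\item For each $\z\in\mathcal Z_k$, take an $r_k/60$-net of $B(\A'\z,2r_k)$ consisting of at most $e^{Cn'}$ points of a cubic grid. For each net point $\y'$, run Algorithm \ref{alg:main} on $(\y',\A')$ from $\x_0$, with $(R,\sigma)$ replaced by $(r_0,r_k/60)$. Keep the outputs that lie in $\cM$.
\item Pass to a maximal $r_k/4$-separated subset of all these outputs.
\item Discard each $\z$ with $\|\y-\A\z\|_2>\Lambda r_{k+1}$.
\end{enumerate}
Return the element $\hat\x$ of $\mathcal Z_K$ with the smallest residual.

\emph{The good event.} By Theorem \ref{thm:descent}, (\ref{eq:deviation}), (\ref{eq:dudley}) and a union bound, the following hold for all $0\leq k\leq K$ with probability at least $1-C/K$. First, whenever $\|\y'-\A'\x\|_2\leq r_k/60$, the run in step (1) returns a point of $\cM\cap B(\x,r_k/4)$. Second, every $\z\in\cM\cap B(\x,r_k)$ satisfies
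\[\|\A'(\z-\x)\|_2\leq2r_k,\qquad\|\A(\z-\x)\|_2\leq(\Lambda-1)r_k.\]
Third, by Lemma \ref{lem:collision} with $M=CK^{4/n}$, every $\z\in\cM$ with $\|\A(\z-\x)\|_2\leq2\Lambda r_k$ lies in $B(\x,M\Lambda r_k)$. None of these events depends on $\e$.

\emph{Correctness.} If $\mathcal Z_k$ contains a point within $r_k$ of $\x$, then step (1) produces a point within $r_k/4$. Step (2) retains a point within $r_{k+1}$, and this point survives step (3). By induction, $\mathcal Z_K$ contains a point of $\cM\cap B(\x,\sigma)$. By (\ref{eq:deviation}), with probability at least $1-2e^{-n}$ all points of that set have residual at most $C\sigma$. Then $\|\A(\hat\x-\x)\|_2\leq C\sigma$. One more application of Lemma \ref{lem:collision}, with a constant value of $M$, gives $\|\hat\x-\x\|_2\leq C\sigma$ outside an event of probability $e^{-n}$. The total failure probability is at most $C/K+Ce^{-cn}\leq Ce^{-cn}$.

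\emph{Running time.} For $k\geq1$ the list $\mathcal Z_k$ is $r_k/2$-separated, and on the good event it lies in $\cM\cap B(\x,CK^{4/n}\Lambda r_k)$. By Definition \ref{def:doubling}, $|\mathcal Z_k|\leq(CK^{4/n}\Lambda)^{n/2}\leq K^C$. We abort if a list is empty or exceeds this size. Then Algorithm \ref{alg:main} is called at most $K^C$ times.
\end{proof}

\section{Proofs of the lower bounds}\label{app:lower}

Let $\x_*\sim\pi$ and let $\e$ be uniform on $B(\0,\sigma)$. Condition on $\A$ and on any randomness in the estimator. Given $\x_*$, the density of $\y$ is at most $1/\vol B(\0,\sigma)$. Integrating over $\y$ shows that, for any compact $\cR\subset\R^n$,
\begin{equation}\label{eq:volume}
\P\big[\A\x_*\in\cR,\ \|\hat\x-\x_*\|_2\leq M\sigma\big]\leq
\frac{\vol(\cR+B(\0,\sigma))}{\vol B(\0,\sigma)}\ \sup_{\z\in\operatorname{supp}\pi}\pi\big(B(\z,2M\sigma)\big).
\end{equation}
Here we used that a ball of radius $M\sigma$ which meets the support of $\pi$ lies in a ball of radius $2M\sigma$ centered in the support.

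\begin{proof}[Proof of Theorem \ref{thm:line}(b)]
For $S'$ as in the definition of $\mathcal X(S)$, we have $\beta_j'\leq2\beta_j$ for $j<s$, and $\beta_s'\leq2p/\min(\ell_s,\ell_{s+1})\leq2\cdot4^s\beta_s$. This proves the first claim.

For the second claim, we scale so that $\sigma=1$. Let $\pi$ be any prior on $\mathcal X(S)\cap B(\0,R)$. Then $\P[\|\A\x_*\|_2>2R]\leq1/4$, so (\ref{eq:volume}) gives
\begin{equation}\label{eq:profile}
\tfrac14\leq(1+2R)^n\sup_{\z\in\operatorname{supp}\pi}\pi\big(B(\z,2M)\big).
\end{equation}
If $\pi$ is uniform on the ball of radius $R=4M$ in $V_S$, the supremum is at most $2^{-s-1}$. Hence $s\leq Cn\log(2M)$.

Now let $D_j=\max(0,\log(\ell_{j-1}/\ell_j))$ for $2\leq j\leq s$, and let $D=\sum_jD_j$. With $d_j=\log_2(\ell_j/\ell_{j+1})$, the assumption on the end segments gives
\[\cL(S)\leq1+s+\sum_{j=1}^s|d_j|=1+s+2\sum_{j=1}^s\max(d_j,0)+\log_2\frac{\ell_{s+1}}{\ell_1}\leq1+7s+3D.\]
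It remains to bound $D$, and we may assume $D>0$.

Draw $\ell_1',\ldots,\ell_s'$ independently, with $\ell_j'$ uniform on the integers in $[\ell_j/2,\ell_j]$. Let $R=8M$. Let $\x_*$ equal $(-1)^jR\sqrt{D_j/(D\ell_j)}$ on the $j$th segment for $2\leq j\leq s$, and $0$ on the two end segments. Then $\|\x_*\|_2\leq R$.

Fix $\z$ in the support of this prior, with $\z\in V_{S''}$ and $|S''|=s$. For each $j$ with $D_j>0$, let $W_j$ be the open interval of radius $\ell_j/4$ around $t_{j-1}'$. It covers at most half of each adjacent segment, so these intervals are disjoint. Call $j$ \emph{matched} if $W_j$ contains a point of $S''$. If $j$ is unmatched, then $\z$ is constant on $W_j$, while $\x_*$ jumps by at least $R\sqrt{D_j/(D\ell_j)}$ at its center. So $W_j$ contributes at least $R^2D_j/(8D)$ to $\|\x_*-\z\|_2^2$. Consequently, if $\|\x_*-\z\|_2\leq2M$, then the set $J$ of matched indices has $\sum_{j\in J}D_j\geq D/2$.

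Choosing a point of $S''$ in each matched interval defines an increasing map from $J$ to $S''$. There are at most $4^s$ choices of $J$ and this map. Given $\ell_1',\ldots,\ell_{j-2}'$, the probability that $W_j$ contains a specified point is at most $(\ell_j/2+1)/(\ell_{j-1}/2)\leq3e^{-D_j}$. Therefore $\pi(B(\z,2M))\leq12^se^{-D/2}$. By (\ref{eq:profile}), $D\leq C(s+n\log(2M))\leq Cn\log(2M)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:threshold}(b)]
We take $\sigma_0\leq1/2$, so that $p\geq2\bar s$ and each $t_j$ has at least $\bar\ell/4$ possible values. Consider two signals in the support of $\pi_{s,p}$, with parameters $(\alpha,t)$ and $(\alpha',t')$, at distance at most $r$. Their $j$th segments share an interval of length $\bar\ell/2$, and between $t_j$ and $t_j'$ they differ by at least $2/\sqrt p$. Hence
\[\|\alpha-\alpha'\|_2^2\leq2\bar sr^2,\qquad\|t-t'\|_1\leq pr^2/4.\]
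Fix $(\alpha',t')$. The first inequality confines $\alpha$ to a set of volume at most $(Cr)^{s+1}$. If $pr^2\geq s$, the second leaves at most $(Cpr^2/s)^s$ integer vectors $t$. Taking $r=2M\sigma$, we obtain
\begin{equation}\label{eq:smallball}
\sup_{\z\in\operatorname{supp}\pi_{s,p}}\pi_{s,p}\big(B(\z,2M\sigma)\big)\leq(CM\sigma)^{3s+1}.
\end{equation}

Suppose first that $n\leq3s$. Apply (\ref{eq:volume}) with $\cR=B(\0,\Lambda)$, where $\Lambda\geq1$, and use Markov's inequality for $\|\A\x_*\|_2^2$. The probability of (\ref{eq:stable}) is then at most
\[4\Lambda^{-2}+(C\Lambda M)^{3s+1}\sigma^{3s+1-n}.\]
Choose $\Lambda$ with $4\Lambda^{-2}\leq\delta/2$, and then choose $\sigma_0$ small. If $n\leq(3-\eps)s$, the second term is at most $((C\Lambda M)^4\sigma^\eps)^s$, so $\sigma_0$ need not depend on $s$.

Suppose now that $\A$ is Gaussian and $n=3s+1$. In the rest of the proof, constants may depend on $s$ and $M$. Let $W$ be a standard Brownian motion in $\R^n$, and realize the $i$th column of $\A$ as $\sqrt{p/n}\,(W(i/p)-W((i-1)/p))$. Let $\Theta$ be the cube $\prod_{j=1}^s[(j-\frac14)/\bar s,(j+\frac14)/\bar s]$. With $\theta_0=0$ and $\theta_{s+1}=1$, set
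\[F(\alpha,\theta)=n^{-1/2}\sum_{j=1}^{s+1}\alpha_j\big(W(\theta_j)-W(\theta_{j-1})\big),\qquad\cR=F\big([-2,2]^{s+1}\times\Theta\big).\]
The set $\cR$ is compact, does not depend on $p$, and contains $\A\x_*$. By (\ref{eq:volume}) and (\ref{eq:smallball}), applied conditionally on $W$, the probability of (\ref{eq:stable}) is at most
\[\E\min\big(1,\,C\vol(\cR+B(\0,\sigma))\big).\]
By dominated convergence, it suffices to prove that $\vol\cR=0$ almost surely. We do this by covering $\Theta$ with cubes of unusually small oscillation, in the manner of \cite{Talagrand}.

For a dyadic subcube $Q$ of $\Theta$, let $\omega(Q)$ be the sum of the oscillations of $W$ over the $s$ sides of $Q$. The set $F([-2,2]^{s+1}\times Q)$ lies in a ball of radius $C\|W\|_\infty$, where the supremum is over $[0,1]$. It also lies within $C\omega(Q)$ of a subspace of dimension $s+1$. Since $n-(s+1)=2s$, its volume is at most
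\[C\|W\|_\infty^{s+1}\,Y_Q\vol Q,\qquad Y_Q=\omega(Q)^{2s}/\vol Q.\]
By Brownian scaling, the law of $Y_Q$ does not depend on $Q$. It has a finite second moment, and $\P[Y_Q\leq\eta]>0$ for each $\eta>0$.

Fix $\eta$, and call $Q$ \emph{calm} if $Y_Q\leq\eta$. Let $Q_i(\theta)$ be the cube of generation $i$ that contains $\theta$. By Fatou's lemma, the event that $Q_i(\theta)$ is calm for infinitely many $i$ has positive probability. This event belongs to the germ $\sigma$-field at $u=0$ of the $2s$ processes $W(\theta_j\pm u)-W(\theta_j)$, which are independent Brownian motions for small $u\geq0$. By Blumenthal's zero--one law, it has probability one.

Cover $\Theta$ by the maximal calm cubes of generation at most $i$, together with the cubes of generation $i$ that lie in none of them. This gives
\[\frac{\vol\cR}{C\|W\|_\infty^{s+1}}\leq\eta+\int_\Theta Y_{Q_i(\theta)}\,\1\{\text{none of }Q_0(\theta),\ldots,Q_i(\theta)\text{ is calm}\}\,d\theta.\]
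The expectation of the integral tends to $0$ as $i\to\infty$, by the Cauchy--Schwarz inequality and dominated convergence. Since $\eta$ is arbitrary, $\vol\cR=0$ almost surely.
\end{proof}

\section{Proofs for the block design and for phantoms}\label{app:constructions}

\begin{lemma}\label{lem:product}
Suppose that the coordinates are partitioned into sets $I$, and that each $\cP_I$ is a $\kappa$-doubling penalty on $\R^I$. Then $\sum_I\cP_I(\x_I)$ is $C\kappa$-doubling.
\end{lemma}

\begin{proof}
For $\x\in B(\z,r)$ with total penalty at most $m$, set
\[m_I=\lceil\cP_I(\x_I)\rceil,\qquad i_I=\max\big(m_I,\lceil2m\|\x_I-\z_I\|_2^2/r^2\rceil\big).\]
These are positive integers with $\sum_Im_I\leq2m$ and $\sum_Ii_I\leq4m$, so there are at most $2^{6m}$ possibilities for them. For each possibility, cover $\{\cP_I\leq m_I\}\cap B(\z_I,r\sqrt{i_I/(2m)})$ at radius $\rho\sqrt{m_I/(2m)}$. The product of these covers has radius at most $\rho$, and its size is at most
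\[\prod_I\Big(\frac{2r}{\rho}\sqrt{\frac{i_I}{m_I}}\Big)^{\kappa m_I}\leq(2r/\rho)^{2\kappa m}e^{2\kappa m}.\qedhere\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:block}]
It is enough to obtain $(3+C\eps)s$ rows and failure probability $2\eps$, for $\eps\leq1/4$ and an absolute constant $C$. We will choose constants $\eta,b,u_0,M_0,s_0$ in this order, depending only on $\eps$ and $\Delta$.

\emph{The design.} Let $w=\lceil\bar\ell/\eps\rceil$. Cut the line into \emph{blocks} at the points of a uniformly random residue class modulo $w$. Assign each block independently to one of $\Gamma=\lceil\bar s/b\rceil$ \emph{groups}, uniformly at random. Let $s_1=\lfloor(1+3\eps)b\rfloor-1$. Measure the coordinates of each group with its own Gaussian design of $3s_1+2$ rows. In addition, measure the whole signal with an independent Gaussian design $\A_2$ of $\lceil C\eps\bar s\rceil$ rows. For large $s_0$, the total number of rows is at most $(3+C\eps)s$. Multiplying all rows by $1/\sqrt2$ makes the design normalized. This only changes $\sigma$ by a constant factor, so we ignore it.

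\emph{Geometry of the blocks.} The changepoints of $\x_*$ and the block cuts together divide the line into \emph{pieces}. For large $s_0$, there are at most $2\eps\bar s$ blocks and $(1+2\eps)\bar s$ pieces. By separation, a block has at most $D=2+2/(\eps\Delta)$ pieces. For $u\leq\Delta$, a piece shorter than $u\bar\ell$ joins a block cut to one of $t_0,\ldots,t_{s+1}$. Hence
\begin{equation}\label{eq:short}
\E\,\#\{\text{pieces shorter than }u\bar\ell\}\leq(s+2)\,2u\bar\ell/w\leq u\bar s.
\end{equation}
Let $\cL_I$ be the penalty $\cL$ of the restriction of $\x_*$ to the block $I$. If the shortest piece of $I$ has length $\ell$, then $\cL_I\leq D\log_2(2w/\ell)$. Integrating (\ref{eq:short}) gives
\begin{equation}\label{eq:second}
\E\sum_I\cL_I^2\leq C_{\eps,\Delta}\,\bar s.
\end{equation}

\emph{Decoding the groups.} We view each group as a line, by concatenating its blocks. If a group has at most $s_1+1$ pieces and none is shorter than $u_0\bar\ell$, then its signal lies in $\cM_{s_1,m_1}$, where $m_1=(s_1+1)\log_2(8/(\eps u_0))$. We estimate the signal on each group by least squares over $\cM_{s_1,m_1}$, which takes time $p^{O(b)}$. We then project this estimate onto the ball of radius $R$, which does not increase its error. Let $\tilde\x\in\R^p$ combine these estimates. Then $\|\tilde\x-\x_*\|_2\leq2R\sqrt\Gamma$.

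Put $\sigma_1^2=4\sigma^2/(\eta\Gamma)$. Call a group \emph{bad} if one of the following holds.
\begin{enumerate}
\item It has more than $(1+3\eps)b$ pieces. Given the blocks, its number of pieces has mean at most $(1+2\eps)b$ and variance at most $2Db$. So this has probability at most $\eta/4$ for large $b$.
\item It has a piece shorter than $u_0\bar\ell$. By (\ref{eq:short}), the expected number of such groups is at most $u_0b\Gamma\leq\eta\Gamma/4$ for small $u_0$.
\item Neither (1) nor (2) holds, but the conclusion of Theorem \ref{thm:threshold}(a) fails for this group at $(M,\sigma)=(M_0,\sigma_1)$. This has probability at most $\eta/4$ for large $M_0$.
\item The noise in its measurements has norm greater than $\sigma_1$. There are at most $\eta\Gamma/4$ such groups.
\end{enumerate}
The expected number of bad groups is at most $\eta\Gamma$. The number of blocks in a group has second moment at most $2b^2$. By the Cauchy--Schwarz inequality, the expected number of blocks in bad groups is at most $\sqrt{2\eta}\,b\Gamma\leq3\sqrt\eta\,\bar s$. By Cauchy--Schwarz again and (\ref{eq:second}), the sum of $\cL_I$ over these blocks has expectation at most $C_{\eps,\Delta}\eta^{1/4}\bar s$. This constant does not depend on $b,u_0,M_0$, so we may choose $\eta$ at the outset to make the expectation at most $\eps^2\bar s$. The sum is then at most $\eps\bar s$ with probability at least $1-\eps$.

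\emph{Repair.} Define $\cP_I(\z_I)=1$ if $\z_I=\tilde\x_I$, and $\cP_I(\z_I)=\cL(\z_I)$ otherwise. Let $\cP=\sum_I\cP_I$. By Proposition \ref{prop:cover} and Lemma \ref{lem:product}, this penalty is $C$-doubling, and its proximal step can be computed block by block. Let $\x$ equal $\x_*$ on the bad groups and $\tilde\x$ on the others. On the above event,
\[\cP(\tilde\x)\leq2\eps\bar s,\qquad\cP(\x)\leq3\eps\bar s,\qquad\|\x-\x_*\|_2\leq M_0\sigma_1\sqrt\Gamma=2M_0\sigma/\sqrt\eta.\]
The objects $\cP,\tilde\x,\x$ are independent of $\A_2$, and the algorithm does not need to know $\x$. We apply Theorem \ref{thm:list} to $\A_2$, with starting point $\tilde\x$, with $m=3\eps\bar s$, with noise bound $\sigma_2=(1+4M_0/\sqrt\eta)\sigma$, and with radius $\max(\sigma_2,2R\sqrt\Gamma)$. The error is at most $C\sigma_2$, outside an event of probability $Ce^{-c\eps s}\leq\eps$.
\end{proof}

For Theorem \ref{thm:phantom} we need to compare pixel counts with areas, down to sets that contain only a bounded number of pixels. We use the standard Fourier formula for the variance of a lattice point count. Extend the pixel centers to an infinite grid, and let $\#X$ be the number of grid points $v$ with $Gv+u\in X$. Put $\mu=p/|\det G|$. In the rest of this appendix, constants may depend on $f,l_0,b,\delta$ and the law of $(G,u)$, but not on $N$.

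\begin{lemma}\label{lem:count}
For every bounded Borel set $X\subset\R^2$, we have $\E(\#X-\mu\vol X)^2\leq Cp\vol X$.
\end{lemma}

\begin{proof}
For fixed $G$, the count is periodic in $u$ with respect to the lattice $G\Z^2/N$. The support of $u$ is covered by period cells of total area at most $C$. Since the density of $(G,u)$ is bounded, Parseval's identity bounds the expectation by
\[Cp^2\int_{\mathcal G}\ \sum_{\xi\in\Z^2\setminus\{0\}}\big|\widehat{\1_X}(NG^{-\T}\xi)\big|^2\,dG,\]
where $\mathcal G$ is a compact subset of $\mathrm{GL}_2(\R)$. Under Lebesgue measure on $\mathcal G$, the vector $\omega=NG^{-\T}\xi$ has density at most $C(N\|\xi\|_2)^{-2}$, supported where $cN\|\xi\|_2\leq\|\omega\|_2\leq CN\|\xi\|_2$. A given $\omega$ satisfies this condition for at most $C(\|\omega\|_2/N)^2$ values of $\xi$. So the densities sum to at most $C/p$, and Plancherel's theorem completes the proof.
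\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:phantom}]
\emph{The penalty is doubling.} Consider the patterns $g\in\cF_{Q,l}$ with $\max_r\log\nu_l(g,r)\leq m$. For $r\in2^\Z$, any set of them with diameter at most $4r$ splits into at most $e^m$ sets of diameter at most $2r$. Iterating, and taking the union over $l$, shows that $\cP_Q$ is $\kappa$-doubling with $\kappa$ depending only on $l_0$. There are at most $4^m$ dyadic partitions with at most $m$ squares, so by Lemma \ref{lem:product} the same is true of $\cP$.

We have $\cP(\0)\leq C$ and $\|\x_*\|_2\leq b\sqrt p$. We apply Theorem \ref{thm:list} with $\x_0=\0$, $R=b\sqrt p$ and $\sigma$ a small absolute constant. It therefore suffices to show that $\cP(\x_*)\leq C$ with probability at least $1-\delta/2$. We may assume that $N$ is large, since the partition into single pixels gives $\cP(\x_*)\leq Cp$. Our argument bounds the region where nearby patterns can disagree with $f$, as is done for smooth hypothesis classes in active learning \cite{Friedman}.

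\emph{Patterns close to the phantom.} By compactness, there is a fixed dyadic partition such that, for each of its squares $Q$ and each $(G,u)$ in the support, the interior $\Omega$ of $GQ+u$ meets at most $l_0$ boundaries. Fix $Q$ and $(G,u)$, and label these boundaries $\partial E_1,\ldots,\partial E_l$. Write $E_i=\{P_i>0\}$, where $P_i$ is quadratic with a unit coefficient vector. Then $f$ is a pattern of order $l$ on $\Omega$. Patterns are preserved by affine maps, so we work on $\Omega$. We parametrize the patterns $g$ of order $l$ by their integer coefficients and by polynomials $\tilde P_1,\ldots,\tilde P_l$ with unit coefficient vectors. This parameter space is compact.

A polynomial of degree at most $2$ that vanishes on an arc of $\partial E_i$ is a multiple of $P_i$. Each $\partial E_i$ has an arc in $\Omega$ that avoids the other boundaries, and $f$ jumps across this arc. So if $g=f$ almost everywhere on $\Omega$, then $\tilde P_i=\pm P_i$ for all $i$, after relabeling. There are finitely many such parameters. Near one of them, after a positive rescaling, we can write
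\[\tilde P_i=\pm(P_i+tU_i),\qquad U_i\perp P_i,\qquad\max_i\|U_i\|_2=1,\qquad t\geq0,\]
where orthogonality and norms refer to coefficient vectors. If $\|U_i\|_2=1$, then $U_i$ does not vanish identically on the above arc. By compactness of the unit sphere, there is a finite list of open discs in $\Omega$, each meeting $\partial E_i$ and with closure disjoint from the other boundaries, such that $|U_i|\geq c$ throughout one of them. For this disc $D$, for a suitable sign and for all small $t$,
\begin{equation}\label{eq:sandwich}
D\cap\{0<\pm P_i<ct\}\ \subseteq\ \Omega\cap\{g\neq f\}\ \subseteq\ \bigcup_{j=1}^l\{|P_j|\leq Ct\}.
\end{equation}
We call a parameter \emph{near} if it lies in one of the open neighborhoods where this holds, and \emph{far} otherwise.

At a far parameter, $g\neq f$ throughout some closed disc in $\Omega$ on which none of the polynomials vanishes. The same is then true at all sufficiently close parameters. By compactness, there is a finite list of discs in $\Omega$ such that every far pattern differs from $f$ throughout one of them.

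All these discs can be chosen with rational centers and radii. The lists and the constants in (\ref{eq:sandwich}) depend on $(G,u)$ but not on $N$. By countable additivity, after discarding a set of positions of probability at most $\delta/4$, we may assume that the constants are fixed and that all discs come from one fixed finite collection.

\emph{Counting pixels.} We now have finitely many deterministic families of sets $X_t$, each of the form $D\cap\{0<\pm P_i<t\}$ with $D$ meeting $\partial E_i$, or of the form $\{|P_i|\leq t\}$. Since $\nabla P_i\neq0$ on $\partial E_i$, each family has $ct\leq\vol X_t\leq Ct$ for $t\leq1$. By Lemma \ref{lem:count}, Chebyshev's inequality and a geometric sum, with probability at least $1-C/\tau$,
\[cpt\leq\#X_t\leq Cpt\qquad\text{for all these families and all }t\in2^\Z\cap[\tau/p,1].\]
Similarly, $\#D\geq cp$ for all discs in the collection, with probability at least $1-C/p$. We fix a constant $\tau$ so large that, for large $N$, both events hold with probability at least $1-\delta/4$.

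On these events we claim that, for each $r\geq1/4$, all patterns in $\cF_{Q,l}\cap B(\x_{*,Q},4r)$ agree with $\x_{*,Q}$ outside a single set $J$ of at most $Cr^2$ pixels. Each such pattern disagrees with $\x_{*,Q}$ on at most $16r^2$ pixels, because all values are integers. If one of them has a far parameter, then $16r^2\geq cp$, and we let $J$ consist of all pixels of $Q$. Otherwise, the first inclusion in (\ref{eq:sandwich}) gives $t\leq C(r^2+\tau)/p\leq Cr^2/p$ for each of them. The second inclusion then places all disagreements in $\bigcup_j\{|P_j|\leq Cr^2/p\}$, which contains at most $Cr^2$ pixels. This proves the claim.

Finally, consider $\nu\geq2$ patterns in this ball that are $r$-separated. Their values are bounded, so any two differ on at least $cr^2\geq c'|J|$ pixels of $J$. Following \cite{Dudley}, a random sample of $C\log\nu$ pixels of $J$ distinguishes all of them with positive probability. But the patterns have at most $(Cj)^C$ distinct restrictions to any $j$ points. Thus $\nu\leq(C\log\nu)^C$, which forces $\nu\leq C$. For $r<1/4$ the ball contains a single pattern. Hence $\cP_Q(\x_{*,Q})\leq C$, and summing over the fixed partition gives $\cP(\x_*)\leq C$.
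\end{proof}

\begin{thebibliography}{WDCB05}

\bibitem[BCDH10]{BCDH} R.~G. Baraniuk, V.~Cevher, M.~F. Duarte, and C.~Hegde. Model-based compressive sensing. \emph{IEEE Trans. Inform. Theory}, 56, 2010.

\bibitem[BGS23]{BGS} K.~Bara\'nski, Y.~Gutman, and A.~\'Spiewak. Regularity of almost-surely injective projections in Euclidean spaces. Preprint, 2023.

\bibitem[CRT06]{CRT} E.~J. Cand\`es, J.~Romberg, and T.~Tao. Robust uncertainty principles: exact signal reconstruction from highly incomplete frequency information. \emph{IEEE Trans. Inform. Theory}, 52, 2006.

\bibitem[CX15]{CX} J.-F. Cai and W.~Xu. Guarantees of total variation minimization for signal recovery. \emph{Inf. Inference}, 4, 2015.

\bibitem[DJM13]{DJM} D.~L. Donoho, A.~Javanmard, and A.~Montanari. Information-theoretically optimal compressed sensing via spatial coupling and approximate message passing. \emph{IEEE Trans. Inform. Theory}, 59, 2013.

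\bibitem[Don99]{Donoho} D.~L. Donoho. Wedgelets: nearly minimax estimation of edges. \emph{Ann. Statist.}, 27, 1999.

\bibitem[Dud78]{Dudley} R.~M. Dudley. Central limit theorems for empirical measures. \emph{Ann. Probab.}, 6, 1978.

\bibitem[For66]{Forney} G.~D. Forney. \emph{Concatenated Codes}. MIT Press, 1966.

\bibitem[Fri09]{Friedman} E.~Friedman. Active learning for smooth problems. In \emph{Conference on Learning Theory}, 2009.

\bibitem[GD18]{GD} M.~Golbabaee and M.~E. Davies. Inexact gradient projection and fast data driven compressed sensing. \emph{IEEE Trans. Inform. Theory}, 64, 2018.

\bibitem[GEB15]{GEB} R.~Giryes, M.~Elad, and A.~M. Bruckstein. Sparsity based methods for overparameterized variational problems. \emph{SIAM J. Imaging Sci.}, 8, 2015.

\bibitem[GMS20]{GMS} M.~Genzel, M.~M\"arz, and R.~Seidel. Compressed sensing with 1D total variation: breaking sample complexity barriers via non-uniform recovery. arXiv:2001.09952, 2020.

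\bibitem[HK99]{HK} B.~R. Hunt and V.~Yu. Kaloshin. Regularity of embeddings of infinite-dimensional fractal sets into finite-dimensional spaces. \emph{Nonlinearity}, 12, 1999.

\bibitem[IN07]{IN} P.~Indyk and A.~Naor. Nearest-neighbor-preserving embeddings. \emph{ACM Trans. Algorithms}, 3, 2007.

\bibitem[LMPV17]{LMPV} C.~Liaw, A.~Mehrabian, Y.~Plan, and R.~Vershynin. A simple tool for bounding the deviation of random matrices on geometric sets. In \emph{Geometric Aspects of Functional Analysis}. Springer, 2017.

\bibitem[OJ16]{OJ} G.~Ongie and M.~Jacob. Off-the-grid recovery of piecewise constant images from few Fourier samples. \emph{SIAM J. Imaging Sci.}, 9, 2016.

\bibitem[ORS18]{ORS} S.~Oymak, B.~Recht, and M.~Soltanolkotabi. Sharp time--data tradeoffs for linear inverse problems. \emph{IEEE Trans. Inform. Theory}, 64, 2018.

\bibitem[PSST16]{PSST} O.~H. Madrid Padilla, J.~G. Scott, J.~Sharpnack, and R.~J. Tibshirani. The DFS fused lasso: linear-time denoising over general graphs. arXiv:1608.03384, 2016.

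\bibitem[Tal95]{Talagrand} M.~Talagrand. Hausdorff measure of trajectories of multiparameter fractional Brownian motion. \emph{Ann. Probab.}, 23, 1995.

\bibitem[VFLR23]{VFLR} N.~Verzelen, M.~Fromont, M.~Lerasle, and P.~Reynaud-Bouret. Optimal change-point detection and localization. \emph{Ann. Statist.}, 51, 2023.

\bibitem[VMB02]{VMB} M.~Vetterli, P.~Marziliano, and T.~Blu. Sampling signals with finite rate of innovation. \emph{IEEE Trans. Signal Process.}, 50, 2002.

\bibitem[WDCB05]{WDCB} M.~B. Wakin, D.~L. Donoho, H.~Choi, and R.~G. Baraniuk. The multiscale structure of non-differentiable image manifolds. In \emph{Proc. SPIE Wavelets XI}, 2005.

\bibitem[WV12]{WV} Y.~Wu and S.~Verd\'u. Optimal phase transitions in compressed sensing. \emph{IEEE Trans. Inform. Theory}, 58, 2012.

\bibitem[XF19]{XF} S.~Xu and Z.~Fan. Iterative Alpha Expansion for estimating gradient-sparse signals from linear measurements. arXiv:1905.06097, 2019.

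\bibitem[XFN20]{XFN} S.~Xu, Z.~Fan, and S.~Negahban. Tree-projected gradient descent for estimating gradient-sparse parameters on graphs. arXiv:2006.01662, 2020.

\end{thebibliography}

\end{document}
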